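\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dv}{\mathrm{div}}

\title{\bf On Total Rejection in Multicategory Classification with Bent Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reject option is meant for observations that are hard to classify. Zhang, Wang and Qiao (2018) obtained reject and refine options for multicategory problems by bending an angle-based loss at the origin. In this article, we ask when the resulting linear classifier is identically zero, so that it rejects every observation. This happens once the slope of the bend exceeds a statistic of the training data, whose limit we find when the dimension is proportional to the sample size. For $k$ equidistant Gaussian classes, the large-sample fit rejects everything until the centers are of order $k$ standard deviations apart, although a distance of order $(\log k)^{1/2}$ already makes the Bayes error negligible. Moreover, the learning curve can run backwards. Below an explicit sample size, the classifier returns the correct label with probability at least $1-ke^{-ck^2}$; above that size, it rejects every observation. We show that bending only the largest few wrong-class margins removes this failure without changing the theoretical minimizer, and we determine how many margins have to be bent.
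\end{abstract}

\section{Introduction}

When a wrong label is expensive, a classifier should be allowed to withhold its decision. If an error costs $1$ and a rejection costs $d$, the Bayes rule rejects when no class has conditional probability above $1-d$ (Chow, 1970). Bartlett and Wegkamp (2008) showed that for two classes this rule can be learned by a hinge loss with an extra kink at zero. The kink holds the theoretical minimizer at exactly zero on ambiguous observations.

Zhang, Wang and Qiao (2018), hereafter ZWQ, carried this idea to $k$ classes in the angle-based framework of Zhang and Liu (2014). Their loss is summed over the wrong classes, as in Lee, Lin and Wahba (2004), and its slope jumps from $1$ to $a>1$ at zero. They also introduced a refine option, which reports a set of plausible labels. The method is justified by its theoretical minimizer at each single covariate value, and by convergence of the surrogate risk to the best value within the model, with $k$ allowed to diverge.

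These two results leave a gap. The kink acts on the coefficients of a linear model as well as on individual function values, and it may hold all of them at zero. The fitted classifier then rejects every observation. We call this \emph{total rejection}, and we ask when it occurs.

Several earlier findings are related to this question. Rifkin, Pontil and Verri (1999) characterized the samples on which the binary support vector machine has zero slope. Long and Servedio (2013) gave separable distributions on which a consistent multicategory loss fails in linear learning. Do\u{g}an, Glasmachers and Igel (2016) observed that machines of the Lee--Lin--Wahba type can perform poorly in low dimensions. Sharp thresholds in high dimensions are known for a different degeneracy, the separation of the data (Cand\`es and Sur, 2020; Huang and Yang, 2020). It is also known that risk need not decrease with the sample size (Loog, Viering and Mey, 2019). To our knowledge, total rejection by a bent loss has not been studied.

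Our first contribution is to locate total rejection. It is governed by one statistic, the \emph{critical slope}, which depends neither on the rest of the loss nor on the penalty. We find its limit for every $k$ and a general signal distribution. For Gaussian classes we obtain an explicit phase boundary, and we determine its behavior for large $k$.

Our second and main contribution concerns the two sides of that boundary. With many well-separated classes, the classifier is nearly perfect when the sample is small relative to the dimension, and it rejects everything when the sample is larger. Further data do not reverse the failure, whereas adding covariates of pure noise does.

Finally, we propose a \emph{partially bent} loss. It is convex and has the same theoretical minimizer as the loss of ZWQ, and it is accurate on both sides of the boundary.

The proofs use exact asymptotics for convex estimators with several outputs. Such asymptotics were developed by Loureiro et al.\ (2021), Tan and Bellec (2023), Asgari, Montanari and Saeed (2025), and in the preprint arXiv:2612.44434. We do not claim this tool as new. We prove the version that we need, which allows a vanishing solution, by the Stein method of Bellec and Zhang (2021) and Tan and Bellec (2023).

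Section 2 recalls the classifier, and Section 3 introduces the critical slope and partial bending. The main theorems are in Section 4 and are illustrated in Section 5. Section 6 concludes. All proofs are in the Appendix.

\section{Background}

Let $\mY_1,\dots,\mY_k\in\R^{k-1}$ be unit vectors with $\langle\mY_i,\mY_j\rangle=-1/(k-1)$ for $i\ne j$. The \emph{angle margins} of $f\in\R^{k-1}$ are $u_j=\langle\mY_j,f\rangle$, and they sum to zero. Write $[t]_+=\max(t,0)$ and $[t]_-=\max(-t,0)$.

A \emph{bent loss with slope $a>1$} is a convex nondecreasing function $\ell$ with $\ell'(0-)=1$ and $\ell'(t)=a$ for $t>0$. The bent hinge, DWD and LUM losses of ZWQ are examples. The loss for label $y$ is
$$L(f,y)=\sum_{j\ne y}\ell(u_j).$$
In linear learning $f(x)=\beta^Tx$, where the first coordinate of $x$ is $1$. We write $\|f\|$ for the Frobenius norm of $\beta$, $X$ for the design matrix, and $\hat R(f)=n^{-1}\sum_iL\{f(x_i),y_i\}$. The estimator $\hat f$ solves
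\begin{equation}\label{con}
\min_f\ \hat R(f)\quad\text{subject to } J(f)\le s,
\end{equation}
where $s>0$ and $J$ is a continuous penalty with $J(0)=0$. For the $L_2$ penalty ZWQ compute the Lagrangian form
\begin{equation}\label{ridge}
\min_f\ \hat R(f)+\tfrac{\lambda}{2}\|f\|^2,\qquad\lambda>0.
\end{equation}
Given a threshold $\delta>0$, the classifier rejects if $|u_j|\le\delta$ for all $j$. Otherwise it reports $\{j:u_j>\delta\}$, or $\{j:|u_j|\le\delta\}$ if the former set is empty. By total rejection we mean that $\hat f\equiv0$.

Let $P_j=\mathrm{pr}(Y=j\mid x)$ and $Q_j=1-P_j$, with ordered values $Q_{(1)}\le\dots\le Q_{(k)}$. ZWQ showed that the theoretical minimizer of $\sum_yP_yL(f,y)$ is zero when $Q_{(k)}<aQ_{(1)}$. They recommend a slope between $a_1=(k-1-d)/(kd-d)$ and $a_2=(k-1)(1-d)/d$.

\section{Methodology}

\subsection{The Critical Slope}

For a linear $f$ with margins $u_{ij}=\langle\mY_j,f(x_i)\rangle$, define
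$$T^\pm(f)=\frac1n\sum_{i=1}^n\sum_{j\ne y_i}[u_{ij}]_\pm,\qquad
\hat a=\sup_f\frac{T^-(f)}{T^+(f)}\in[1,\infty],$$
with the convention $0/0=0$. We call $\hat a$ the critical slope.

\begin{proposition}\label{p:crit}
Let $\ell$ be any bent loss with slope $a$.

(a) If $a<\hat a$, then zero solves neither (\ref{con}) nor (\ref{ridge}).

(b) If $a>\hat a$ and $X$ has full column rank, then zero is the only solution of both.

(c) $a\ge\hat a$ if and only if there are weights $\omega_{ij}\in[1,a]$ such that $\sum_{i:y_i\ne j}\omega_{ij}x_i$ is the same vector for every $j$.
\end{proposition}

By (c), one linear program computes $\hat a$, so a proposed slope can be checked before any tuning. Part (c) also suggests why many classes are a problem. Each sum omits only one class, so the $k$ sums share most of their terms and are easy to balance.

\subsection{Partial Bending}

The loss $L$ charges the extra slope $a-1$ on every positive wrong-class margin. We propose to charge it on the largest $b$ of them only:
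$$L_b(f,y)=\sum_{j\ne y}\big\{\ell(u_j)-(a-1)[u_j]_+\big\}+(a-1)\max_{S\not\ni y,\ |S|\le b}\ \sum_{j\in S}u_j .$$
Here $b$ is a positive integer and $S$ may be empty. Both terms are convex, and $L_{k-1}=L$. The use of the largest wrong-class scores is borrowed from Crammer and Singer (2001) and Lapin, Hein and Schiele (2015). Ramaswamy, Tewari and Agarwal (2015) used the largest score for a reject option.

\begin{proposition}\label{p:part}
(a) Suppose that $(a-1)b>1$, or that $(a-1)b=1$ and all $P_j>0$. Then the conditional risks of $L_b$ and $L$ have the same infimum and the same minimizers.

(b) Suppose that $(a-1)b<1$ and $k>2+1/(a-1)$. Then for some $(P_j)$, zero is the only minimizer for $L$ but is not a minimizer for $L_b$.

(c) If $(a-1)b=1$, then training with $L_b$ never gives total rejection on a linearly separable sample.
\end{proposition}

We therefore suggest $b=\lceil1/(a-1)\rceil$, which does not depend on $k$. For $a\ge2$, a single margin is bent.

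\section{Statistical Learning Theory}

We first give a bound that holds for arbitrary labels. We then find the exact limit of $\hat a$, evaluate it for Gaussian classes, and study prediction on both sides of the resulting boundary.

\subsection{Total Rejection for Arbitrary Labels}

\begin{proposition}\label{p:any}
Let $x_i=(1,g_i)$, where the $g_i$ are i.i.d.\ nonsingular Gaussian vectors in $\R^p$, and let $q=n-p-1\ge1$. There are absolute constants $c,C>0$ such that, with probability at least $1-2e^{-cq}$, the following holds for all $k$ and all labelings at once. If every class has at most $n_0$ members and $\epsilon=C\{n_0\log(en/q)/q\}^{1/2}<1$, then $\hat a\le1/(1-\epsilon)$.
\end{proposition}

For balanced classes and $p/n$ bounded away from $1$, this gives $\hat a=1+O(k^{-1/2})$. The smallest recommended slope $a_1$ tends to $1/d>1$. Hence, for large $k$, every recommended slope leads to total rejection, even if the labels come from a noise-free linear rule.

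\subsection{The Limit of the Critical Slope}

The simulations of ZWQ combine a few signal covariates with many Gaussian noise covariates. We use the same design.

\begin{assumption}\label{a:gen}
The observations are i.i.d.\ with $x=(\xi,g)$. The law of $(\xi,Y)$ on $\R^{p_0}\times\{1,\dots,k\}$ is fixed, $\xi$ contains the intercept, and $\E\xi\xi^T$ is finite and nonsingular. The vector $g\sim N(0,I_p)$ is independent of $(\xi,Y)$, and $p/n\to\kappa\in[0,\infty)$.
\end{assumption}

Since $\hat a$ is affine invariant, the next theorem also covers Gaussian mixtures with a common covariance and multinomial models with Gaussian covariates. Let $\mathcal A_\kappa$ be the class of random vectors
$$F=\Theta\xi+S(Z+V),\qquad \E VV^T\preceq\kappa I,$$
where $\Theta$ and $S$ are constant matrices, $Z\sim N(0,I_{k-1})$ is independent of $(\xi,Y)$, and $V$ may depend on $(\xi,Y,Z)$ in any way. The term $V$ represents overfitting of the noise. Define
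$$a^*(\kappa)=\sup_{F\in\mathcal A_\kappa}\frac{\E\sum_{j\ne Y}[\langle\mY_j,F\rangle]_-}{\E\sum_{j\ne Y}[\langle\mY_j,F\rangle]_+}.$$

\begin{theorem}\label{t:gen}
Under Assumption \ref{a:gen}, $\hat a\to a^*(\kappa)$ in probability in $[1,\infty]$. The probability of total rejection tends to $1$ if $a>a^*(\kappa)$ and to $0$ if $a<a^*(\kappa)$.
\end{theorem}

\subsection{The Phase Boundary for Gaussian Classes}

We now place the classes at the vertices of the coding simplex.

\begin{assumption}\label{a:gauss}
Assumption \ref{a:gen} holds with $Y$ uniform and $\xi=(1,\,m\mY_Y+Z')$, where $m\ge0$ and $Z'\sim N(0,I_{k-1})$ is independent of $Y$.
\end{assumption}

The most probable label is then given by a linear angle-based rule. Its error is at most $(k-1)\Phi[-m\{k/(2k-2)\}^{1/2}]$, where $\Phi$ is the standard normal distribution function.

Let $z$ and $z'$ be independent standard normal variables, and let $e_a>0$ solve
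$$e=(a-1)\,\E[z-e]_+ .$$
This is the normal expectile of level $a/(a+1)$, which is continuous and increasing in $a$. Put $K_y=\{\sum_{j\ne y}\omega_j\mY_j:1\le\omega_j\le a\}$ and $\zeta=m\mY_1+Z'$, and define
\begin{equation}\label{kap}
\kappa_k(a,m)=\frac1{k-1}\,\sup_{\tau>0}\,\inf_{\theta\in\R}\,\E\big\{\|Z+\theta\zeta\|^2-\mathrm{dist}^2(Z+\theta\zeta,\ \tau K_1)\big\}.
\end{equation}

\begin{theorem}\label{t:gauss}
Suppose Assumption \ref{a:gauss} holds.

(a) If $m>(k-1)e_a$, the probability of total rejection tends to $0$ for every $\kappa$.

(b) If $m<(k-1)e_a$, then $0<\kappa_k(a,m)<1$. The probability of total rejection tends to $1$ if $\kappa<\kappa_k(a,m)$ and to $0$ if $\kappa>\kappa_k(a,m)$.
\end{theorem}

Thus, in large samples, the classifier needs a separation linear in $k$ before it accepts anything. The next theorem shows that the region of total rejection does not shrink to $\kappa=0$ as $k$ grows.

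\begin{theorem}\label{t:many}
Fix $a>1$ and let $k\to\infty$.

(a) $\displaystyle 1-\kappa_k(a,0)\sim2\Big(\frac{a+1}{a-1}\Big)^2\,\frac{\log k}{k}$.

(b) For $0<\mu<e_a$, $\kappa_k\{a,(k-1)\mu\}$ converges to
$$\kappa_\infty(a,\mu)=\sup\big\{\mathrm{corr}^2(\omega,z):\ \omega=\omega(z,z')\in[1,a],\ \E\,\omega(z'-\mu)=0\big\}\in(0,1).$$
\end{theorem}

Part (a) shows that the logarithm in Proposition \ref{p:any} cannot be removed.

\subsection{A Learning Curve that Runs Backwards}

A nonzero fit that owes its existence to noise covariates might be expected to predict badly. In fact it can be nearly perfect. For the solution of (\ref{ridge}), let $\mathrm{err}_n(\delta)$ be the probability, given the training data, that the output for a new observation is anything other than the single correct label. This bounds the $0$-$d$-$1$ risk from above. Since $\delta$ is a tuning parameter, we study $\mathrm{err}_n=\inf_{\delta>0}\mathrm{err}_n(\delta)$.

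\begin{theorem}\label{t:risk}
Fix a bent loss $\ell$ with slope $a$, and fix $\lambda>0$ and $\bar\kappa<\infty$. There is a constant $C=C(\ell,\lambda,\bar\kappa)$ with the following property. Suppose Assumption \ref{a:gauss} holds with any $k\ge2$, $0<m<(k-1)e_a$ and $\kappa\le\bar\kappa$, and put
$$\varepsilon=k\exp\Big\{-\frac{m^4}{8(m^2+C\kappa k^2)}\Big\}.$$
Then each of the following holds with probability tending to $1$ as $n\to\infty$.

(a) If $\kappa>\kappa_k(a,m)$, then $\mathrm{err}_n\le\varepsilon$.

(b) If $\kappa<\kappa_k(a,m)$, then every observation is rejected and $\mathrm{err}_n=1$.

(c) If $L$ is replaced by $L_b$ and $m>(a-1)b(2\log k)^{1/2}$, then $\mathrm{err}_n\le\varepsilon$ on both sides of the boundary.
\end{theorem}

Take $m=(k-1)\mu$ with $0<\mu<e_a$ fixed. Then $\varepsilon\le ke^{-ck^2}$, where $c>0$ does not depend on $k$, and the boundary converges to $\kappa_\infty(a,\mu)\in(0,1)$. For large $k$, the $0$-$d$-$1$ risk therefore jumps from almost $0$ to $d$ as $n$ increases through $p/\kappa_k(a,m)$. The partially bent loss has no such jump.

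\section{Numerical Illustrations}

The numbers in this section are evaluations of the formulas above, and are not simulations. We take $d=1/2$ and $\kappa=0$.

\medskip\noindent{\bf Example 1:} Let $k=10$ and $a=a_2=9$. Then $e_a\approx0.862$, so total rejection occurs for $m<7.75$. At $m=7$ the Bayes error is below $10^{-6}$.

\medskip\noindent{\bf Example 2:} Let $k=50$. Then $a_1\approx1.98$ and $(k-1)e_{a_1}\approx13.3$. At $m=13$ the Bayes error is below $10^{-18}$, yet every slope in $[a_1,a_2]$ gives total rejection. With $a=2$ and $b=1$, partial bending avoids total rejection as soon as $m>2.80$.

\section{Conclusion}

A bent loss can have a sensible minimizer at every point and still give a linear classifier that rejects everything. We have located this event, shown that more data can cause it, and given a convex modification that keeps the theoretical minimizer. In practice we recommend computing $\hat a$ before choosing the slope.

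The exact thresholds assume Gaussian noise and are limits in $n$ for each fixed $k$. Only Proposition \ref{p:any} lets $k$ grow with $n$. A strictly positive definite kernel has $\hat a=\infty$ on distinct points, so for kernel learning the question becomes how close to zero the fit is. We leave that question open.

\section*{Appendix}

Put $r=k-1$, and write w.h.p.\ for ``with probability tending to one''. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. Let $\rho_a(t)=\max(t,at)$. The directional derivative of $L(\cdot,y)$ at zero is $h_a(f,y)=\sum_{j\ne y}\rho_a(u_j)$, and
\begin{equation}\label{h}
h_a(f,y)=\max_{w\in K_y}\langle w,f\rangle=\frac{a-1}2\sum_{j\ne y}|u_j|-\frac{a+1}2u_y\ge\frac{a-1}2\sum_j|u_j|-a|u_y|.
\end{equation}
Let $D_a(f)=n^{-1}\sum_ih_a\{f(x_i),y_i\}=aT^+(f)-T^-(f)$. The directional derivative of $L_b(\cdot,y)$ at zero is
\begin{equation}\label{hb}
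-u_y+(a-1)\max_{S\not\ni y,\,|S|\le b}\sum_{j\in S}u_j .
\end{equation}

\subsection*{Proof of Proposition \ref{p:crit}}

If $a<\hat a$, some $f$ has $D_a(f)<0$, and a small multiple of $f$ improves on zero in both problems. If $a>\hat a$, then $D_a(f)>0$ unless $f$ vanishes on the sample, which under full rank means $f=0$. Convexity gives $\hat R(f)\ge\hat R(0)+D_a(f)$, and (b) follows.

Finally, $a\ge\hat a$ means $D_a\ge0$. As a function of $\beta$, $nD_a$ is the support function of the set of matrices $\sum_j(\sum_{i:y_i\ne j}\omega_{ij}x_i)\mY_j^T$ with $\omega_{ij}\in[1,a]$. It is nonnegative exactly when this set contains zero. The only linear relation among the $\mY_j$ is $\sum_j\mY_j=0$, which gives (c). \qed

\subsection*{Proof of Proposition \ref{p:part}}

Let $R$ and $R_b$ be the two conditional risks as functions of the margins, and let $S_t=\{j:u_j>t\}$. Then
$$R_b(u)=\sum_jQ_j\ell(-[u_j]_-)+\int_0^\infty c(S_t)\,dt,$$
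where $c(S)=\sum_{j\in S}Q_j+(a-1)\sum_yP_y\min(b,|S\setminus\{y\}|)$. Put $\gamma=\min(aQ_{(1)},1)$. If $|S|\le b$, then $c(S)=a\sum_{j\in S}Q_j\ge\gamma|S|$. If $b<|S|<k$, the hypothesis of (a) gives
$$c(S)=|S|-\sum_{j\in S}P_j+(a-1)b>\gamma|S|.$$
The case $|S_t|=k$ does not occur, since the margins sum to zero. Hence
$$\underline R(u):=\sum_jQ_j\ell(-[u_j]_-)+\gamma\sum_j[u_j]_+\le R_b(u)\le R(u).$$
The first inequality is strict if $u$ has more than $b$ positive entries. Otherwise the second is an equality.

To prove (a), it therefore suffices to show $\underline R(u)\ge\inf R$. If $\gamma=aQ_{(1)}$, move all the positive parts of $u$ to a most probable class. Since $\ell$ is $a$-Lipschitz, the resulting $u'$ has $R(u')\le\underline R(u)$. If $\gamma=1$, then $\underline R(u)\ge R(0)-\sum_j[u_j]_-+\sum_j[u_j]_+=R(0)$.

For (b), let $P$ be uniform on the first $k-1$ classes. Then $Q_{(k)}/Q_{(1)}=(k-1)/(k-2)<a$. As $R(u)-R(0)\ge(aQ_{(1)}-Q_{(k)})\sum_j[u_j]_+$, zero is the only minimizer of $R$. By (\ref{hb}), the derivative of $R_b$ along $u=(1,\dots,1,1-k)$ is $-1+(a-1)b<0$.

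For (c), a separating $f$ has $u_y>[u_j]_+$ for all $j\ne y$ at every sample point. So (\ref{hb}) is negative at every sample point. \qed

\subsection*{Proof of Proposition \ref{p:any}}

We use the null space argument of compressed sensing, with the Kashin--Garnaev--Gluskin theorem in the following form (Foucart and Rauhut, 2013, Chapters 9 and 10). With probability at least $1-2e^{-cq}$, a uniformly random subspace $U\subset\R^n$ of codimension $q$ satisfies $\|v\|_2\le\gamma\|v\|_1$ for all $v\in U$, where $\gamma=C'\{\log(en/q)/q\}^{1/2}$.

The centered column space of $X$ has the law of $U\cap\mathbf 1^\perp$. By splitting off the mean, every $v$ in the column space satisfies $\|v\|_2\le(2\gamma+n^{-1/2})\|v\|_1$. For a suitable $C$, the Cauchy--Schwarz inequality then gives $\sum_{i:y_i=j}|v_i|\le(\epsilon/2)\|v\|_1$. Apply this to $v=(u_{ij})_i$ for each $j$. By (\ref{h}),
$$2nD_a(f)\ge(a-1-a\epsilon)\sum_{i,j}|u_{ij}|,$$
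and the right side vanishes at $a=1/(1-\epsilon)$. \qed

\subsection*{Two Lemmas}

We use the Gaussian Poincar\'e inequality and the second-order Stein inequality (Bellec and Zhang, 2021). The latter states that, for a standard normal vector $v$ and a smooth vector field $\phi$,
\begin{equation}\label{stein}
\E\{\langle v,\phi(v)\rangle-\dv\,\phi(v)\}^2\le\E\|\phi\|^2+\E\|\nabla\phi\|^2 .
\end{equation}

\begin{lemma}\label{l:clt}
Let $v_1,\dots,v_q$ be independent standard normal vectors of a common dimension, with $q\to\infty$. Let $F$ be a matrix with $r$ columns that depends smoothly on them, and possibly on other independent variables. Suppose $\E\|F\|^2+\E\|\nabla F\|^2=O(1)$ and $\E\|F^TF-H\|\to0$ for a constant matrix $H$. Put $\chi_i=F^Tv_i-\dv_iF$, where $\dv_iF\in\R^r$ lists the divergences of the columns with respect to $v_i$.

If the empirical law of constants $t_i$ converges to $\mathbb Q$, then that of $(t_i,\chi_i)$ converges weakly in probability to $\mathbb Q\otimes N(0,H)$. Also $q^{-1}\sum_i\chi_i\chi_i^T\to H$ in probability.
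\end{lemma}

\begin{proof}
Let $\epsilon_i=\E\|\nabla_{v_i}F\|^2$, so that $\sum_i\epsilon_i=O(1)$. For $i\ne j$, let $F_{ij}$ be the average of $F$ over $(v_i,v_j)$. The Poincar\'e inequality gives $\E\|F-F_{ij}\|^2\le\epsilon_i+\epsilon_j$. Applying (\ref{stein}) to $F-F_{ij}$ gives $\E\|\chi_i-F_{ij}^Tv_i\|^2\le2(\epsilon_i+\epsilon_j)$, and likewise for $j$.

Given the other variables, $F_{ij}^Tv_i$ and $F_{ij}^Tv_j$ are independent $N(0,F_{ij}^TF_{ij})$ vectors. Moreover $\E\|F_{ij}^TF_{ij}-H\|\to0$ on average over pairs. Hence, on average over pairs, the law of $(\chi_i,\chi_j)$ tends to $N(0,H)^{\otimes2}$ in quadratic Wasserstein distance. Empirical averages of bounded Lipschitz functions of $(t_i,\chi_i)$ therefore have the stated limiting mean and vanishing variance. Second moments follow by truncation, since $q^{-1}\sum_i\E[\|\chi_i\|^2-t]_+$ converges to its Gaussian value for each $t$.
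\end{proof}

For the next lemma, the labels are fixed and $X=[\Xi,G]$. Here $G$ is an $n\times p$ standard Gaussian matrix with rows $g_i$, and $p/n\to\kappa$. Each of the $p_0$ columns of $\Xi$ is a constant vector of norm $O(n^{1/2})$, possibly plus an independent standard normal vector. Each $h(\cdot,y)$ is smooth and convex, with bounded first and second derivatives.

Let $\beta$, with rows $\beta_l$, minimize $n^{-1}\sum_ih(\beta^Tx_i,y_i)+\lambda\|\beta\|^2/2$, and let $B$ consist of its last $p$ rows. Let $W$ have rows $w_i=\nabla h(\beta^Tx_i,y_i)$. Put $\hat H=B^TB$ and $\hat\Omega=W^TW/n$.

\begin{lemma}\label{l:id}
There are bounded random $r\times r$ symmetric matrices $A,N\succeq0$ such that the following hold, with $M=\lambda I+N$.

(a) The entries of $\beta$, $\hat H$, $\hat\Omega$ and $n^{-1}\sum_iw_i\mY_{y_i}^T$ have bounded means and variances $O(1/n)$.

(b) If column $l$ of $\Xi$ has Gaussian part $v$, then $W^Tv/n=N\beta_l+o_P(1)$.

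(c) $M\hat HM=\kappa\hat\Omega+o_P(1)$ and $M\hat H=\hat\Omega A+o_P(1)$.

(d) If $\E\hat H\to H$, the conclusions of Lemma \ref{l:clt} hold for the vectors $B^Tg_i+Aw_i$.
\end{lemma}

\begin{proof}
In this proof $O(\cdot)$ hides polynomials in $\|X\|_{\rm op}/n^{1/2}$, all of whose moments are bounded. Stationarity reads
\begin{equation}\label{stat}
X^TW=-n\lambda\beta,
\end{equation}
so $\|\beta\|=O(1)$. Let $\mathcal X$ be the map $\beta\mapsto X\beta$, and let $\mathcal D$ be block diagonal with blocks $\nabla^2h(\beta^Tx_i,y_i)$. Define
$$\mathcal R=(n\lambda I+\mathcal X^*\mathcal D\mathcal X)^{-1},\qquad\mathcal C=\mathcal R\mathcal X^*\mathcal D,\qquad\mathcal E=\mathcal D-\mathcal D\mathcal X\mathcal C.$$
Then $\|\mathcal R\|_{\rm op}\le1/(n\lambda)$, $\|\mathcal C\|_{\rm op}=O(n^{-1/2})$, $\|\mathcal C\|=O(1)$ and $0\preceq\mathcal E\preceq\mathcal D$. Differentiating (\ref{stat}) in a direction $\dot X$ gives
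$$\dot\beta=-\mathcal R(\dot X^TW)-\mathcal C(\dot X\beta),\qquad\dot W=\mathcal E(\dot X\beta)-\mathcal C^*(\dot X^TW).$$
So the Jacobians of $\beta$ and $W/n^{1/2}$ have operator norm $O(n^{-1/2})$, and (a) follows from the Poincar\'e inequality. These Jacobians have rank $O(n)$, so their Frobenius norms are $O(1)$.

In terms of $r\times r$ blocks, set $A=\sum_{l>p_0}\mathcal R_{ll}$ and $N=n^{-1}\sum_i\mathcal E_{ii}$. The divergences with respect to row $i$ of $G$ and column $l$ of $X$ are
$$\dv_iB=-Aw_i-\sum_{l>p_0}\mathcal C_{li}\beta_l,\qquad
\frac{\dv_lW}{n^{1/2}}=n^{1/2}N\beta_l-\frac1{n^{1/2}}\sum_i\mathcal C_{li}^Tw_i .$$
By the Cauchy--Schwarz inequality, the squared norms of the last terms sum to $O(1)$, over $i$ and over $l$ respectively. Lemma \ref{l:clt} with $F=B$ now gives (d), and (\ref{stein}) for a single column gives (b).

Next take $F=W/n^{1/2}$ as a function of the columns of $G$. By (\ref{stat}), $\chi_l=-n^{1/2}M\beta_l$ up to the remainder above. Hence $M\hat HM=n^{-1}\sum_l\chi_l\chi_l^T+o_P(1)$. If $\kappa>0$, Lemma \ref{l:clt}, applied along subsequences on which $\E\hat\Omega$ converges, gives the first identity in (c). If $\kappa=0$, that identity follows from $\sum_l\E\|\chi_l\|^2=O(p+1)$.

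Finally, apply (\ref{stein}) to the whole of $G$, with $\phi_{il}=w_{i\alpha}B_{l\alpha'}/n$ for $\alpha,\alpha'\le r$. The right side of (\ref{stein}) is $O(1/n)$. Therefore $W^TGB/n=N\hat H-\hat\Omega A+o_P(1)$. The left side equals $-\lambda\hat H$ by (\ref{stat}), which gives the second identity.
\end{proof}

\subsection*{Proof of Theorem \ref{t:gen}}

\emph{Step 1: a penalized value.} We show that, for convex Lipschitz $h$,
\begin{equation}\label{val}
\min_f\Big[\frac1n\sum_ih\{f(x_i),y_i\}+\frac{\|f\|^2}2\Big]\to\Psi:=\inf_{\mathcal A_\kappa}\Big[\E h(F,Y)+\frac{\|\Theta\|^2+\|S\|^2}2\Big]
\end{equation}
in probability. Mollification changes $h$ uniformly by as little as we like, so we may assume that Lemma \ref{l:id} applies, with $\lambda=1$. Condition on the $(\xi_i,y_i)$. Almost surely their empirical law converges together with its second moments.

Along a subsequence, the fitted coefficient matrix of $\xi$, $\hat H$ and $\hat\Omega$ converge to constants $\Theta_0$, $H$ and $\Omega$. By tightness and Skorokhod's representation, we may also assume that $A$, $N$ and the empirical law of $(\xi_i,y_i,B^Tg_i,w_i)$ converge almost surely, the last with its second moments. Fix a realization of the limit, and let $(\xi,Y,U,w)$ have the limiting law. Put $F_0=\Theta_0\xi+U$. By (\ref{stat}) and Lemma \ref{l:id},
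$$w=\nabla h(F_0,Y),\quad\E w\xi^T=-\Theta_0,\quad\E wU^T=-H,\quad\E ww^T=\Omega,$$
$$MHM=\kappa\Omega,\qquad MH=\Omega A.$$
Moreover $U+Aw=H^{1/2}Z_0$, with $Z_0$ standard normal and independent of $(\xi,Y)$. We choose the component of $Z_0$ in $\ker H$ independently of everything else. The left side of (\ref{val}) converges to $\psi=\E h(F_0,Y)+(\|\Theta_0\|^2+\tr H)/2$, and we must show $\psi=\Psi$.

The two matrix identities give $\kappa MH=MHMA$. Since $M$ is invertible, $AMH=\kappa H$, and so $A\Omega A=\kappa H$. Thus $-Aw=H^{1/2}V$ for some $V$ with $\E VV^T\preceq\kappa I$. Hence $F_0\in\mathcal A_\kappa$ with $S=H^{1/2}$, and $\psi\ge\Psi$.

Conversely, take any $F=\Theta\xi+S(Z+V)$ in $\mathcal A_\kappa$. We have $\E w(U+Aw)^T=-H+MH=NH$, so $\E wZ_0^T=NH^{1/2}$. Choose an orthogonal $O$ with $\E\langle w,SOZ_0\rangle=\|H^{1/2}NS\|_*$. Couple $F$ and $F_0$ so that they share $(\xi,Y)$ and $Z=OZ_0$. The Cauchy--Schwarz inequality in an eigenbasis of $S^T\Omega S$ gives
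$$|\E\langle S^Tw,V\rangle|\le\tr\{(\kappa S^T\Omega S)^{1/2}\}=\|H^{1/2}MS\|_*\le\|H^{1/2}NS\|_*+\|H^{1/2}\|\,\|S\|.$$
By convexity,
$$\E h(F,Y)-\E h(F_0,Y)\ge\E\langle w,F-F_0\rangle\ge\|\Theta_0\|^2-\langle\Theta_0,\Theta\rangle+\tr H-\|H^{1/2}\|\,\|S\|.$$
Adding $(\|\Theta\|^2+\|S\|^2)/2$ and completing squares gives $\Psi\ge\psi$. This proves (\ref{val}).

Now take $h=h_a$. By homogeneity, the left side of (\ref{val}) is $-\frac12[\min_{\|f\|=1}D_a(f)]_-^2$. Likewise $\Psi<0$ if $a<a^*(\kappa)$, and $\Psi=0$ otherwise. Therefore
\begin{equation}\label{desc}
a<a^*(\kappa)\quad\Longrightarrow\quad\min_{\|f\|=1}D_a(f)\le-c\ \text{ w.h.p., for some }c>0.
\end{equation}
In particular $\hat a>a$ w.h.p. This finishes the proof if $a^*(\kappa)=\infty$.

That is always the case for $\kappa\ge1$. Indeed, $V=-(1-\epsilon)Z+\epsilon^{1/2}\mY_Y$ is then admissible, and $F=Z+V$ gives a ratio of at least $1/(r\epsilon^{1/2})$. From now on $a^*=a^*(\kappa)<\infty$, and so $\kappa<1$.

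\medskip\emph{Step 2: a lower bound on the fitted values.} We show that, for some $c>0$, w.h.p.\ $\|Xv\|_1\ge cn$ for all unit vectors $v=(v_1,v_2)\in\R^{p_0+p}$. W.h.p., $\|X\|_{\rm op}\le Cn^{1/2}$ and $\|\Xi v_1\|_1\ge c_0n\|v_1\|$ for all $v_1$. This settles the case $\|v_2\|\le\gamma$, for a small constant $\gamma$.

Cover the remaining unit vectors by a $t$-net of at most $(3/t)^{p_0+p}$ of them. At a net point, the density of $Xv$ given $\Xi$ is at most $\gamma^{-n}$. The $L_1$ ball of radius $2Ctn$ has volume at most $(4eCt)^n$. Since $\kappa<1$, the union bound $(3/t)^{p_0+p}(4eCt/\gamma)^n$ tends to zero for small fixed $t$. So w.h.p.\ $\|Xv\|_1\ge2Ctn$ on the net, and $\|Xv\|_1\ge Ctn$ on the set that it covers.

\medskip\emph{Step 3: conclusion.} Since $\sum_{j\ne y}|u_j|\ge\frac12\sum_j|u_j|$, Step 2 gives $T^++T^-\ge c'>0$ on $\{\|f\|=1\}$, w.h.p. Step 1 gives $a^*T^+-T^-\ge-o_P(1)$ uniformly on that sphere. Adding the two yields $(1+a^*)T^+\ge c'-o_P(1)$. For $a>a^*$ we conclude that $D_a\ge(a-a^*)T^+-o_P(1)>0$ on the sphere, w.h.p. Hence $\hat a\to a^*$. The statement on total rejection follows from Proposition \ref{p:crit}. \qed

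\subsection*{Proof of Theorem \ref{t:gauss}}

Each permutation $\pi$ of the labels induces an orthogonal map with $O_\pi\mY_j=\mY_{\pi(j)}$. Only zero is fixed by all the $O_\pi$, and only scalar matrices commute with all of them. For a function $w(Z,Z')$, define its symmetrization as $\tilde w=O_\pi w(O_\pi^TZ,O_\pi^TZ')$, where $\pi$ is uniform subject to $\pi(1)=Y$.

We claim that $a\ge a^*(\kappa)$ if and only if some $K_1$-valued $w(Z,Z')$ satisfies
\begin{equation}\label{cert}
\E\langle w,\zeta\rangle=0,\qquad\E\langle w,Z\rangle\ge(r\kappa\,\E\|w\|^2)^{1/2}.
\end{equation}
Suppose (\ref{cert}) holds. Then $\tilde w\in K_Y$. By symmetry, $\E\tilde w\xi^T=0$, $\E\tilde wZ^T=\nu I$ and $\E\tilde w\tilde w^T=\sigma^2I$, where $\nu\ge\kappa^{1/2}\sigma$. For $F\in\mathcal A_\kappa$ we may take $S\succeq0$, by polar decomposition. Then
$$\E h_a(F,Y)\ge\E\langle\tilde w,F\rangle\ge(\nu-\kappa^{1/2}\sigma)\,\tr S\ge0,$$
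so $a\ge a^*(\kappa)$.

Conversely, suppose $a\ge a^*(\kappa)$. If $\E\|V(Z,Z')\|^2\le r\kappa$, then $\E\tilde V\tilde V^T\preceq\kappa I$. Hence, for all such $V$ and all $\theta\in\R$,
$$\max_w\E\langle w,\theta\zeta+Z+V\rangle=\E h_a(\theta\zeta+Z+V,1)\ge0.$$
The $K_1$-valued functions form a weakly compact convex subset of $L_2$. By the minimax theorem one $w$ serves for all $(\theta,V)$, and this is (\ref{cert}).

Call $w$ \emph{balanced} if it is $K_1$-valued and $\E\langle w,\zeta\rangle=0$. The values of $\E\langle w,\zeta\rangle$ form an interval. It contains $-m$, attained at $\omega_j\equiv1$, and its upper end is $r\,\E\rho_a(z-m/r)$. So a balanced $w$ exists exactly when $m\le re_a$, and it can be chosen to depend on $Z'$ only. With Theorem \ref{t:gen}, this proves (a).

Let $m<re_a$. We have $\|v\|^2-\mathrm{dist}^2(v,\tau K_1)=\max_{w\in K_1}(2\tau\langle w,v\rangle-\tau^2\|w\|^2)$. Exchange $\inf_\theta$ and $\max_w$ in (\ref{kap}), again by the minimax theorem, and then maximize over $\tau$. This gives
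\begin{equation}\label{ratio}
\kappa_k(a,m)=\sup_{w\text{ balanced}}\frac{[\E\langle w,Z\rangle]_+^2}{r\,\E\|w\|^2}.
\end{equation}
Thus $\kappa>\kappa_k(a,m)$ implies $a<a^*(\kappa)$.

If $\kappa<\kappa_k(a,m)$, take a balanced $w$ whose ratio exceeds $\kappa$. Choose $a'\in(1,a)$ with $m\le re_{a'}$, and a balanced $w_0(Z')$ with weights in $[1,a']$. For small $\epsilon$, the mixture $(1-\epsilon)w+\epsilon w_0$ satisfies (\ref{cert}) and has weights at most $a-\epsilon(a-a')$. So $a>a^*(\kappa)$. Theorem \ref{t:gen} now gives both limits in (b).

For small $\epsilon$, the function $(1+\epsilon)w_0+\epsilon\,\mathrm{sign}(\langle\mY_2,Z\rangle)\mY_2$ is balanced and has a positive ratio, so $\kappa_k>0$. Finally, $(\E\langle w,Z\rangle)^2\le r(\E\|w\|^2-\|\E w\|^2)$, while $\|\E w\|\ge1$ and $K_1$ is bounded. So $\kappa_k<1$. \qed

\subsection*{Proof of Theorem \ref{t:many}}

Write $Z=(r/k)^{1/2}\sum_jz_j\mY_j$ with i.i.d.\ standard normal $z_j$, and similarly for $Z'$. For any numbers $t_j$ with mean $\bar t$, we have $\|\sum_jt_j\mY_j\|^2=(k/r)\sum_j(t_j-\bar t)^2$.

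(a) When $m=0$, Jensen's inequality shows that $\theta=0$ is optimal in (\ref{kap}). After rescaling $\tau$,
$$r(1-\kappa_k)=\inf_{\tau>0}\E\min_{c\in\R}\Big\{(z_1-c)^2+\sum_{j\ge2}\mathrm{dist}^2(z_j,[c+\tau,c+a\tau])\Big\}.$$
Put $t=(2\log k)^{1/2}$ and $\gamma=(a+1)/(a-1)$. Choosing the interval to be $[-t,t]$ gives $c=-\gamma t$ and the value $\gamma^2t^2+O(1)$.

For the lower bound, fix a small $\epsilon>0$. W.h.p., $|z_1|\le\epsilon t$ and at least $\log k$ of the other $z_j$ lie beyond each of $\pm(1-\epsilon)t$. On this event, an interval that does not contain both points $\pm(1-2\epsilon)t$ costs at least $\epsilon^2t^2\log k$. An interval that contains both has
$$c=\frac{a(c+\tau)-(c+a\tau)}{a-1}\le-\gamma(1-2\epsilon)t,$$
and so costs at least $\{\gamma(1-2\epsilon)-\epsilon\}^2t^2$. These bounds hold for every $\tau$. Letting $\epsilon\to0$ proves (a).

(b) In (\ref{ratio}) we may allow $w$ to depend on extra randomness, since conditioning on $(Z,Z')$ can only increase the ratio. Write $w=\sum_{j\ge2}\omega_j\mY_j$ and $\bar\omega=k^{-1}\sum_{j\ge2}\omega_j$. After a random permutation, the triples $(\omega_j,z_j,z_j')$, $j\ge2$, are exchangeable. Then, with errors $O(k^{-1/2})$ uniformly in $w$,
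$$\frac{\E\langle w,\zeta\rangle}r\approx\E\,\omega_2(z_2'-\mu),\qquad\frac{\E\langle w,Z\rangle}r\approx\E\,\omega_2z_2,\qquad\frac{\E\|w\|^2}r\approx\E(\omega_2-\bar\omega)^2 .$$
An $O(k^{-1/2})$ violation of the constraint, in either the vector or the scalar problem, can be removed by mixing with an $O(k^{-1/2})$ fraction of other weights. Indeed, the weights $1$ and $1+(a-1)\mathbf 1\{z'>\mu\}$ give the constraint values $-\mu<0$ and $\E\rho_a(z'-\mu)>0$. The scalar constraint forces $\mathrm{sd}(\omega)\ge\mu$, so the denominators below stay away from zero and the mixing changes the ratios by $o(1)$.

Given a feasible scalar $\omega$, take $\omega_j=\omega(z_j,z_j')$. This proves $\liminf\kappa_k\ge\kappa_\infty$.

Given a balanced $w$, take $\omega=\E(\omega_2\mid z_2,z_2')$. The variables $\E(\bar\omega\mid z_j,z_j')-\E\bar\omega$, $j\ge2$, are projections of $\bar\omega$ onto orthogonal subspaces, and they have equal variances. Each variance is therefore at most $a^2/r$. Hence $\mathrm{sd}(\omega)\le\{\E(\omega_2-\bar\omega)^2\}^{1/2}+ar^{-1/2}$, which proves $\limsup\kappa_k\le\kappa_\infty$.

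The perturbation that gave $\kappa_k>0$ also gives $\kappa_\infty>0$. Since $\mathrm{corr}(\omega,z')\ge\mu/a$, we have $\kappa_\infty\le1-\mu^2/a^2$. \qed

\subsection*{Proof of Theorem \ref{t:risk}}

Part (b) follows from Theorem \ref{t:gauss}. We prove (a) and (c) together. Put $\mu=m/r<e_a$, and write
$$\hat f(x)=\hat\beta_0+\hat\Theta(m\mY_Y+Z')+B^Tg.$$

\emph{Step 1: the fit stays away from zero.} In case (a), the proof of Theorem \ref{t:gauss} shows that $a<a^*(\kappa)$, so (\ref{desc}) holds. For each $\epsilon>0$ there is $C_\epsilon$ with $\ell(t)\le\ell(0)+\rho_a(t)+\epsilon|t|+C_\epsilon t^2$ for all $t$. Also $\|X\|_{\rm op}=O(n^{1/2})$ w.h.p. So a small fixed multiple of the direction in (\ref{desc}) lowers the objective below its value at zero by a constant.

In case (c), consider the direction $f(x)=m\mY_Y+Z'$. It has $\E u_Y=m$ and $\E\max_{j\ne Y}[u_j]_+\le(2\log k)^{1/2}$, so (\ref{hb}) has negative mean. The law of large numbers gives the same decrease of the objective.

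In both cases the empirical risk is Lipschitz with a bounded constant, w.h.p. Hence $\|\hat f\|$ is bounded below by a positive constant, w.h.p.

\medskip\emph{Step 2: balance and smoothing.} Condition on the labels, and delete $o(n)$ observations so that all classes have the same size. By the Cauchy--Schwarz inequality, this changes the objective by $o_P(1)$ uniformly on bounded sets. By strong convexity it changes $\hat f$ by $o_P(1)$.

Choose $t_0>0$ with $\ell'(-2t_0-)\ge1/2$. Convolve the loss with a smooth rotation-invariant density supported in a ball of radius $\epsilon<t_0$. By strong convexity this changes $\hat f$ by $O(\epsilon^{1/2})$, uniformly in $n$. For both $L$ and $L_b$, the smoothed gradients have the form
$$w_i=\sum_{j\ne y_i}\omega_{ij}\mY_j,\qquad0\le\omega_{ij}\le a,\qquad\omega_{ij}\ge\tfrac12\ \text{ if }u_{ij}\ge-t_0.$$

Lemma \ref{l:id} now applies, and the law of the unordered sample is invariant under the $O_\pi$. So, along a subsequence, we have the following limits in probability for some constants $\theta$, $\eta$, $v$ and $\bar\omega$:
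$$\hat\beta_0\to0,\quad\hat\Theta\to\theta I,\quad\hat H\to\eta^2I,\quad\hat\Omega\to v^2I,\quad-\frac1n\sum_iw_i\mY_{y_i}^T\to\frac{\bar\omega}rI.$$
Taking traces shows that $\bar\omega$ is the limiting average of the $\omega_{ij}$. Since $\|w_i\|^2\le2\sum_j\omega_{ij}^2$, we also have $v^2\le2a\bar\omega$.

\medskip\emph{Step 3: signal and noise are shrunk by the same factor.} By (\ref{stat}) and Lemma \ref{l:id}(b), $M\hat\Theta=\mu\bar\omega I+o_P(1)$. By Lemma \ref{l:id}(c), $M\hat HM=\kappa v^2I+o_P(1)$. Let $\nu\ge\lambda$ be an eigenvalue of a subsequential limit of $M$. Then
\begin{equation}\label{same}
\nu\theta=\mu\bar\omega,\qquad\nu^2\eta^2=\kappa v^2\le2a\kappa\bar\omega .
\end{equation}
The mean square of the wrong-class margins $u_{ij}$ is asymptotically at most
$$2\mu^2\theta^2+4(1+\kappa^{1/2})^2(\theta^2+\eta^2),$$
because the matrix with rows $(Z_i',g_i)$ has operator norm $\{1+\kappa^{1/2}+o_P(1)\}n^{1/2}$. By (\ref{same}), and since $\mu<e_a$ and $\bar\omega\le a$, this is at most $C_1\bar\omega$ with $C_1=C_1(a,\lambda,\bar\kappa)$. Markov's inequality gives $\bar\omega\ge\frac12(1-C_1\bar\omega/t_0^2)$, so $\bar\omega\ge(2+C_1/t_0^2)^{-1}$. Eliminating $\nu$ from (\ref{same}) yields
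\begin{equation}\label{snr}
\theta\ge0,\qquad\mu^2\eta^2\le C\kappa\theta^2,\qquad C=2a(2+C_1/t_0^2).
\end{equation}
This constant depends on none of $k$, $m$ and $\epsilon$. Let $\epsilon\to0$ along a diagonal subsequence. The unsmoothed fit then also satisfies $(\hat\beta_0,\hat\Theta,\hat H)\to(0,\theta I,\eta^2I)$ for constants obeying (\ref{snr}). By Step 1, $\sigma^2:=\theta^2+\eta^2>0$, and hence $\theta>0$.

\medskip\emph{Step 4: prediction.} For a new observation from class $y$, each margin is normal with limiting variance $\sigma^2$. The limiting mean is $m\theta$ for class $y$ and $-\mu\theta$ for the other classes. Take $\delta=m\theta/2$. The output is $\{y\}$ whenever $u_y>\delta$ and $u_j\le\delta$ for all $j\ne y$. Therefore
$$\mathrm{err}_n\le k\,\Phi\Big(-\frac{m\theta}{2\sigma}\Big)+o_P(1)\le\frac k2\exp\Big(-\frac{m^2\theta^2}{8\sigma^2}\Big)+o_P(1).$$
By (\ref{snr}), $\sigma^2/\theta^2\le1+C\kappa k^2/m^2$, so the right side is at most $\varepsilon/2+o_P(1)$. Every subsequence has a further subsequence along which this holds, and the theorem follows. \qed

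\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item ``A Convex Gaussian Min-Max Theorem for Matrix Variables'' (2027), arXiv:2612.44434.
\item Asgari, K., Montanari, A., and Saeed, B. (2025), ``Local Minima of the Empirical Risk in High Dimension: General Theorems and Convex Examples,'' arXiv:2502.01953.
\item Bartlett, P. L. and Wegkamp, M. H. (2008), ``Classification with a Reject Option Using a Hinge Loss,'' \emph{Journal of Machine Learning Research}, 9, 1823--1840.
\item Bellec, P. C. and Zhang, C.-H. (2021), ``Second-order Stein: SURE for SURE and Other Applications in High-dimensional Inference,'' \emph{Annals of Statistics}, 49, 1864--1903.
\item Cand\`es, E. J. and Sur, P. (2020), ``The Phase Transition for the Existence of the Maximum Likelihood Estimate in High-dimensional Logistic Regression,'' \emph{Annals of Statistics}, 48, 27--42.
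\item Chow, C. K. (1970), ``On Optimum Recognition Error and Reject Tradeoff,'' \emph{IEEE Transactions on Information Theory}, 16, 41--46.
\item Crammer, K. and Singer, Y. (2001), ``On the Algorithmic Implementation of Multiclass Kernel-based Vector Machines,'' \emph{Journal of Machine Learning Research}, 2, 265--292.
\item Do\u{g}an, \"U., Glasmachers, T., and Igel, C. (2016), ``A Unified View on Multi-class Support Vector Classification,'' \emph{Journal of Machine Learning Research}, 17(45), 1--32.
\item Foucart, S. and Rauhut, H. (2013), \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser.
\item Huang, H. and Yang, Q. (2020), ``Large Scale Analysis of Generalization Error in Learning Using Margin Based Classification Methods,'' arXiv:2007.10112.
\item Lapin, M., Hein, M., and Schiele, B. (2015), ``Top-$k$ Multiclass SVM,'' \emph{Advances in Neural Information Processing Systems}, 28.
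\item Lee, Y., Lin, Y., and Wahba, G. (2004), ``Multicategory Support Vector Machines,'' \emph{Journal of the American Statistical Association}, 99, 67--81.
\item Long, P. M. and Servedio, R. A. (2013), ``Consistency versus Realizable $H$-Consistency for Multiclass Classification,'' \emph{International Conference on Machine Learning}.
\item Loog, M., Viering, T., and Mey, A. (2019), ``Minimizers of the Empirical Risk and Risk Monotonicity,'' \emph{Advances in Neural Information Processing Systems}, 32.
\item Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborov\'a, L. (2021), ``Learning Gaussian Mixtures with Generalised Linear Models: Precise Asymptotics in High-dimensions,'' \emph{Advances in Neural Information Processing Systems}, 34.
\item Ramaswamy, H. G., Tewari, A., and Agarwal, S. (2015), ``Consistent Algorithms for Multiclass Classification with a Reject Option,'' arXiv:1505.04137.
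\item Rifkin, R., Pontil, M., and Verri, A. (1999), ``A Note on Support Vector Machine Degeneracy,'' \emph{Algorithmic Learning Theory}.
\item Tan, K. and Bellec, P. C. (2023), ``Multinomial Logistic Regression: Asymptotic Normality on Null Covariates in High-dimensions,'' arXiv:2305.17825.
\item Zhang, C. and Liu, Y. (2014), ``Multicategory Angle-based Large-margin Classification,'' \emph{Biometrika}, 101, 625--640.
\item Zhang, C., Wang, W., and Qiao, X. (2018), ``On Reject and Refine Options in Multicategory Classification,'' \emph{Journal of the American Statistical Association}, 113, 730--745; arXiv:1701.02265.
\end{list}

\end{document}
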